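# Passive Position-Only Bilateral Teleoperation With a Delay-Independent Input-to-State Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Constantinescu and Shi rendered nonlinear bilateral teleoperation exponentially input-to-state stable (ISS) using velocity measurements and known bounds on the communication delays. This paper removes both requirements and adds passivity. It considers rigid, gravity-compensated robots with known inertia and Coriolis bounds, exact position measurements and unlimited actuation. Each robot is attached to two first-order proxies, which can be initialized at its measured position, and an exchanged logical clock modulates the damping. One controller then bounds the velocities and the position error for all measurable delays, including unbounded delays and loss of communication. The input gain is linear, independent of the delays, and can be made arbitrarily small. For delays with an unknown bound $\bar d$, the teleoperator is exponentially ISS with a rate of order $1/(1+\bar d)$. For all delays, it is passive and admits equilibria with exact force reflection. Under an additional gain condition, a constant operator torque moves it at an average speed at least of order $1/(1+\bar d)$. A converse theorem shows that both orders are optimal for long delays, among causal schemes that have delay-independent gain and overshoot and leave an unforced, isolated robot at rest.

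## I. Introduction

A bilateral teleoperator should keep two distant robots aligned, let the operator move them, and return the environment force to the operator's hand. It must do so with little knowledge of the operator, the environment or the communication delays. Many robots also lack velocity sensors.

Passivity removes the need for operator and environment models when both are passive. Scattering achieves it for constant delays [2]. Proportional plus damping (P+d) control handles time-varying delays, with damping selected from a delay bound [3]. Energy tanks [4] and passive set-position modulation [5] enforce passivity over unreliable channels by modifying the commands online. Passivity alone, however, does not bound the position error under persistent active forces.

Input-to-state stability supplies such a bound. Yang, Constantinescu and Shi [1, Theorem 2] obtained exponential ISS by connecting the robots to proxies through velocity-dependent gains. Their gain conditions contain the delay bounds, and they do not establish passivity. Small-gain designs give stability under possibly unbounded delays [6]. Wang [7] achieved synchronization and manipulability under unknown bounded time-varying delays, using velocity measurements and regressor-based adaptation. Delay-dependent conditions also remain in use in recent adaptive designs [8].

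Velocity-free teleoperation has been based on model-dependent observers [9], [10] and on damping injected through controller dynamics [11], with passive operator and environment and known delay bounds. For a single robot, position feedback gives global ISS when natural damping is present [12]. Barrier differentiators give prescribed tracking performance when the initial velocity lies within a chosen envelope [13].

This paper strengthens [1, Theorem 2] in three ways, for the same class of robots and with unlimited actuation:

1. The controller uses no information about the delays. Its input gain and overshoot are the same for all measurable delays. Transients vanish if communication persists, and do so exponentially if the delays are bounded (Theorem 1).
2. The controller measures only positions and needs no robot model beyond inertia and Coriolis bounds. The estimates hold for all initial robot positions and velocities. Velocity-free ISS was left open in [1].
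3. The same controller makes the teleoperator passive for all delays (Theorem 2).

These properties would have little value if they were obtained by immobilizing the robots. Theorem 3 therefore proves static force reflection and, under an additional gain condition, a lower bound on the free-motion speed. Theorem 4 shows that the slowdown under long delays is unavoidable. To the author's knowledge, no earlier design combines passivity, force reflection and free motion with a delay-independent ISS gain, even with velocity measurements. Compared with [1], the design transmits one more scalar, uses a lower inertia bound in its tuning, and needs one proxy to start near the measured robot position.

Several ingredients come from earlier work. The proxies and sliding variables follow [1] and [11]. The barrier spring is related to the funnel pre-compensator [14] and the differentiator of [13]. Driving a teleoperator by a reference other than time is due to Xi and Tarn [15], and the clock below is a continuous analogue of Awerbuch's synchronizer [16]. The passivity proof adapts the delay estimate of [3] to logical time and nonlinear springs. The converse uses a chain argument known from the coordinated attack problem [17].

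## II. Preliminaries

### A. System Dynamics

The master ($i=m$) and the slave ($i=s$) are gravity-compensated manipulators with $n$ revolute joints:

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+u_i. \tag{1}$$

Here $M_i$ and $C_i$ are smooth, $\tau_i$ is the control torque, and $u_m$ and $u_s$ are the operator and environment torques. The index $j$ always denotes the side opposite to $i$, and $|\cdot|$ is the Euclidean or induced norm. After both equations are divided by a common upper bound on the inertias, the standard properties read as follows.

- **P.1** $M_i$ is symmetric and $\lambda I\preceq M_i\preceq I$, with $0<\lambda\le1$.
- **P.2** $\dot M_i-2C_i$ is skew-symmetric, that is, $\dot M_i=C_i+C_i^{\mathsf T}$.
- **P.3** $|C_i(q,v)|\le c|v|$ for all $q,v$.

Only the bounds $\lambda$ and $c$ are known. The delays and inputs satisfy:

- **A.1** The delay $d_i:[0,\infty)\to[0,\infty)$ from side $i$ to side $j$ is measurable.
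- **A.2** The torques $u_i$ are measurable and locally essentially bounded.

At time $t$, side $i$ receives the message sent at $t-d_j(t)$. A negative sending time means that no message is available. Thus A.1 allows sampling, reordering, loss and permanent outage. Communication is called *persistent* if $t-d_i(t)\to\infty$ for both $i$.

### B. Input-to-State Stability and Passivity

Let $\|u\|=\max(|u_m|,|u_s|)$. Suprema of inputs are essential suprema.

- **D.1** The teleoperator with state $x$ is *exponentially ISS* with overshoot $L$, rate $\beta>0$ and gain $\Gamma$ if
$$\|x(t)\|\le\max\Big\{L\mathrm e^{-\beta t}\|x(0)\|,\ \Gamma\sup_{0\le r\le t}\|u(r)\|\Big\},\qquad t\ge0.$$
- **D.2** It is *passive* if $\int_0^t\sum_i\dot q_i^{\mathsf T}u_i\,dr\ge-H_0$ for all inputs and all $t\geq 0$, where $H_0$ depends only on the initial state.

No initial history appears, because the controller below uses no data from before $t=0$. The following elementary fact is used repeatedly.

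- **L.1** If $f$ is absolutely continuous on $[0,t_*]$ and $\dot f\le0$ almost everywhere on $\{f>f_0\}$, then $f\le\max\{f(0),f_0\}$.

To verify it, integrate from the last time at which $f$ did not exceed that maximum.

## III. Main Result

### A. Control Design

Side $i$ has an inner proxy $z_i\in\mathbb R^n$, an outer proxy $y_i\in\mathbb R^n$ and a scalar clock $\nu_i$. It transmits $(y_i,\nu_i)$. Write $y_{jd}=y_j(t-d_j(t))$ and $\nu_{jd}=\nu_j(t-d_j(t))$. The absence of a message is encoded by setting $(y_j,\nu_j)=(0,-1)$ at negative times. Define

$$\xi_i=q_i-z_i,\qquad e_i=z_i-y_i,\qquad g_i=e_i-y_i+y_{jd},\qquad \Omega_i=\omega(1+|e_i|),$$

and, for $|\xi|<\delta$,

$$\Psi(\xi)=\frac{|\xi|^2}{2(1-|\xi|^2/\delta^2)},\qquad \nabla\Psi(\xi)=\frac{\xi}{(1-|\xi|^2/\delta^2)^2}.$$

The controller is

$$\begin{aligned}
\tau_i&=-\omega^2\nabla\Psi(\xi_i), &\qquad \dot z_i&=-\tau_i/\Omega_i-\sigma e_i,\\
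\dot y_i&=\alpha\,\dot\nu_i\,g_i, & \dot\nu_i&=\tfrac{\sigma}{8}\max\{0,\,1+\nu_{jd}-\nu_i\}.
\end{aligned}\tag{2}$$

The constant $\sigma>0$ is arbitrary, and the other parameters satisfy

$$\alpha=\frac1{48},\qquad \eta=10^{-4}\lambda,\qquad \omega\ge\frac{\sigma(1+c)}{\eta},\qquad 0<\delta\le\frac{\eta\sigma}{2\omega}. \tag{3}$$

In particular, $\sigma/\omega\le\eta$ and $\delta(1+c)\le\eta$.

The controller always starts with $\nu_i(0)=0$ and $|\xi_i(0)|<\delta$. All other initial values are arbitrary. The choice $z_i(0)=y_i(0)=q_i(0)$ is admissible and uses only the local position.

The closed-loop right-hand side is measurable in $t$ and locally Lipschitz in the past trajectory, in the supremum norm. Picard iteration therefore gives a unique maximal absolutely continuous solution. It continues as long as it stays bounded and each $|\xi_i|$ stays away from $\delta$. Below, $\dot\nu_i(t)$ denotes the value prescribed by (2), and differential relations hold almost everywhere.

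**Remark 1.** The outer proxy obeys a P+d law with damping $1/(\alpha\dot\nu_i)$. This damping grows as the received data age, and the proxy stops when they are too old.

Constant damping would not give a uniform gain. Replace $\dot\nu_i$ by $1$, treat the $e_i$ as inputs, and sample and hold both messages with period $\bar d$. If $e_m-e_s=\epsilon_k$ during period $k$, the samples of $D=y_m-y_s$ satisfy
$$D_{k+1}=(2\mathrm e^{-\alpha\bar d}-1)D_k+(1-\mathrm e^{-\alpha\bar d})\epsilon_k .$$
This recursion is stable for every $\bar d>0$. Yet an alternating unit input produces an oscillation of amplitude $(\mathrm e^{\alpha\bar d}-1)/2$.

The clocks ensure that every message that is used is recent in the *logical time* $\vartheta=\nu_m+\nu_s$.

**Proposition 1.** *Under A.1:*

*(a) $|\nu_m-\nu_s|\le1$ and $0\le\dot\vartheta\le\sigma/4$.*

*(b) If $\dot\nu_i(t)>0$ and $r=t-d_j(t)$, then $r\ge0$, $\nu_j(t)-\nu_j(r)\le2$ and $\vartheta(t)-\vartheta(r)\le4$.*

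*(c) If communication is persistent, then $\vartheta(t)\to\infty$. If $d_m,d_s\le\bar d$, then $\vartheta(t)\ge t/T-1$, where $T=\bar d+8/\sigma$.*

*Proof.* The clock equations are globally Lipschitz and do not involve the other states, so the clocks exist for all time.

(a) The clocks are nondecreasing, so $\nu_{jd}\le\nu_j$. Hence $\dot\nu_i=0$ whenever $\nu_i-\nu_j>1$, and L.1 gives the first claim. Adding the two inequalities $\dot\nu_i\le\frac\sigma8(1+\nu_j-\nu_i)$ gives the second.

(b) Here $\nu_j(r)>\nu_i(t)-1\ge-1$, so $r\ge0$. By (a),
$$\nu_j(t)\le\nu_i(t)+1<\nu_j(r)+2,\qquad \nu_i(t)<\nu_j(r)+1\le\nu_i(r)+2.$$

(c) Fix $t_0\ge0$ and let $\nu_0=\min_i\nu_i(t_0)$. Suppose that all messages received from time $t_1\ge t_0$ onward were sent at or after $t_0$. Then $\dot\nu_i\ge\frac\sigma8(1+\nu_0-\nu_i)$ for $t\ge t_1$, so
$$\nu_i(t_1+8/\sigma)\ge\nu_0+1-\mathrm e^{-1}>\nu_0+\tfrac12 .$$
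Persistence allows this step to be repeated indefinitely. For bounded delays, taking $t_1=t_0+\bar d$ gives $\vartheta(kT)\ge k$ for every integer $k\ge0$. ∎

### B. ISS Teleoperation With Unknown Delays

Consider one side and omit its index. For the analysis, define $s=\dot q+\sigma e$ and $\theta=-\tau/\Omega$. Equations (1) and (2) become

$$\begin{gathered}
\dot\xi=s-\theta,\qquad \dot e=\theta-\sigma e-\dot y,\\
M\dot s+Cs=-\Omega\theta+w,\qquad w=u+\sigma M\dot e+\sigma Ce .
\end{gathered}\tag{4}$$

Let $S=(s^{\mathsf T}Ms)^{1/2}$ and $A=\omega\sqrt{2\Psi(\xi)}$. The local Lyapunov candidate is

$$V=E-\tfrac12\Omega\,\xi^{\mathsf T}Ms,\qquad E=\tfrac12(S^2+A^2).$$

The cross term produces dissipation in the unmeasured variable $s$. Its derivative also contains a Coriolis term that is quadratic in the velocity. The barrier $|\xi|<\delta$ keeps that term dominated at every speed.

The formulas for $\Psi$ and $\nabla\Psi$ give $\omega|\xi|\le A$, $\;\omega|\xi|\le(1+|e|)|\theta|$ and $2\Psi\le\xi^{\mathsf T}\nabla\Psi$. Since $(1+|e|)-(1+|e|)^{-1}\le2|e|$ and $2\omega\delta\le\eta\sigma$, it follows that

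$$\begin{gathered}
\sigma|\xi|\le\eta A,\qquad \Omega|\xi|\le A+\tfrac12\eta\sigma|e|,\\
\Omega|\xi|\le|\theta|+\eta\sigma|e|,\qquad A^2\le\Omega|\xi||\theta| .
\end{gathered}\tag{5}$$

**Proposition 2.** *Under P.1–P.3 and (3),*

$$\tfrac14E-\tfrac18\eta^2\sigma^2|e|^2\le V\le2E+\tfrac18\eta^2\sigma^2|e|^2. \tag{6}$$

*Moreover, $\dot V\le-\sigma V$ at almost every time at which some $B>0$ satisfies*

$$\sigma|e|\le2B,\qquad|\dot y|\le B,\qquad|u|\le\eta\omega B,\qquad V\ge\lambda B^2/2000. \tag{7}$$

*Proof.* P.1 gives $|Ms|\le S\le|s|$. By (5),
$$|V-E|\le\tfrac12AS+\tfrac14\eta\sigma|e|S\le\tfrac34E+\tfrac18\eta^2\sigma^2|e|^2,$$
which proves (6).

Assume (7), and set
$$Y=|s|+|\theta|,\qquad R=Y+3B,\qquad \rho=\eta(Y+4B).$$
Then $|\dot q|\le R$, $|\dot e|\le R$ and $|\dot\Omega|\le\Omega R$. By P.3, (3) and (5),

$$\frac{|w|}{\Omega}\le\eta B+\frac{\sigma(1+c)}{\omega}R\le\rho,\qquad \Omega|\xi|\le|\theta|+\rho,\qquad \delta(1+c)R\le\rho. \tag{8}$$

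P.2 and (4) give
$$\dot E=-\Omega|\theta|^2+s^{\mathsf T}w\le\Omega(-|\theta|^2+Y\rho)$$
and $\frac{d}{dt}(Ms)=C^{\mathsf T}s-\Omega\theta+w$. Using (8),

$$\begin{aligned}
\frac1\Omega\frac d{dt}\big(\Omega\xi^{\mathsf T}Ms\big)
&=S^2-\theta^{\mathsf T}Ms-\Omega\xi^{\mathsf T}\theta+\xi^{\mathsf T}w+\xi^{\mathsf T}C^{\mathsf T}s+\frac{\dot\Omega}{\Omega}\xi^{\mathsf T}Ms\\
&\ge\tfrac12S^2-\tfrac12|\theta|^2-(|\theta|+\rho)^2-\delta(1+c)R|s|\\
&\ge\tfrac12S^2-\tfrac32|\theta|^2-2Y\rho-\rho^2 .
\end{aligned}$$

Consequently,
$$\dot V/\Omega\le-\tfrac14(S^2+|\theta|^2)+2Y\rho+\tfrac12\rho^2 .$$
The sum $S^2+|\theta|^2$ is at least $2E-Y\rho$ by (5) and (8), and at least $\lambda Y^2/2$ by P.1. Applying each bound to half of the negative term yields
$$\dot V/\Omega\le-\tfrac14E-\tfrac{\lambda}{16}Y^2+3Y\rho+\tfrac12\rho^2 .$$
By Young's inequality and $4\eta\le\lambda/32$,
$$3Y\rho+\tfrac12\rho^2\le4\eta Y^2+12\eta YB+16\eta^2B^2\le\tfrac{\lambda}{16}Y^2+\frac{1168\,\eta^2B^2}{\lambda}.$$
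Also, (6) and (7) give $E/4\ge V/8-\eta^2B^2/16$. Therefore
$$\frac{\dot V}{\Omega}\le-\frac V8+\frac{1200\,\eta^2B^2}{\lambda}=-\frac V8+1.2\cdot10^{-5}\lambda B^2\le-\frac V{16}.$$
The claim follows because $\Omega\ge\omega\ge16\sigma$. ∎

Let $p_i=q_i-y_i$, $D=y_m-y_s$ and $\zeta_i=\omega\xi_i(1-|\xi_i|^2/\delta^2)^{-1/2}$. The map $\xi_i\mapsto\zeta_i$ is a diffeomorphism from the ball $|\xi_i|<\delta$ onto $\mathbb R^n$, and $|\zeta_i|=A_i$. Take as state

$$x=(\dot q_m,\ \dot q_s,\ \zeta_m,\ \zeta_s,\ \sigma p_m,\ \sigma p_s,\ \sigma D),$$

and let $\|x\|$ be the largest Euclidean norm of its seven blocks. Since $e_i=p_i-\xi_i$, (5) gives

$$\sigma|e_i|\le2\|x\|,\qquad|s_i|\le3\|x\|,\qquad\sigma|q_m-q_s|\le3\|x\|. \tag{9}$$

With $D_i=y_i-y_j$ and the delay mismatch $\Delta_i=y_j-y_{jd}$, one has

$$g_i=e_i-D_i-\Delta_i,\qquad \dot D=-\alpha\dot\vartheta D+\alpha\dot\nu_m(e_m-\Delta_m)-\alpha\dot\nu_s(e_s-\Delta_s). \tag{10}$$

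**Theorem 1.** *Assume P.1–P.3 and A.1–A.2, and let $\kappa=1/192$. For every $x(0)$, the solution of (1)–(3) exists for all $t\ge0$ and satisfies*

$$\|x(t)\|\le\max\left\{\frac{1000}{\sqrt\lambda}\,\mathrm e^{-\kappa\vartheta(t)}\|x(0)\|,\ \ \frac{8}{\eta\omega}\sup_{0\le r\le t}\mathrm e^{-\kappa(\vartheta(t)-\vartheta(r))}\|u(r)\|\right\}. \tag{11}$$

*In particular, if $d_m,d_s\le\bar d$ for some $\bar d$ unknown to the controller, then the teleoperator is exponentially ISS with*

$$L=\frac{1010}{\sqrt\lambda},\qquad\Gamma=\frac8{\eta\omega},\qquad\beta=\frac1{192(\bar d+8/\sigma)}.$$

*Proof.* Fix $t_1$ in the interval of existence. Choose
$$B_0>\max\left\{\frac{125}{\sqrt\lambda}\|x(0)\|,\ \frac1{\eta\omega}\sup_{0\le r\le t_1}\mathrm e^{\kappa\vartheta(r)}\|u(r)\|\right\},$$
and put $B(t)=B_0\mathrm e^{-\kappa\vartheta(t)}$. Then $\|u\|\le\eta\omega B$ almost everywhere on $[0,t_1]$. Consider the five ratios

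$$\frac{1000V_i}{\lambda B^2},\qquad\frac{\sigma|p_i|}{B},\qquad\frac{\sigma|D|}{8B},\qquad i=m,s. \tag{12}$$

By (6) and (9), $V_i(0)\le11\|x(0)\|^2$, so all ratios start below $1$. Suppose that one of them first reaches $1$ at $t_*\le t_1$. Steps 1–3 take place on $[0,t_*]$.

*Step 1: local variables.* By (5), $\sigma|e_i|\le B+\eta A_i$. Then (6) gives
$$S_i^2+A_i^2\le8V_i+\eta^2\sigma^2|e_i|^2\le\frac{\lambda B^2}{125}+2\eta^2B^2+2\eta^4A_i^2 .$$
Hence $S_i^2+A_i^2\le\lambda B^2/100$, and

$$|s_i|\le\tfrac B{10},\qquad A_i\le\tfrac B{10},\qquad\sigma|\xi_i|\le\tfrac B{20},\qquad\sigma|e_i|\le2B,\qquad|\dot q_i|\le3B. \tag{13}$$

*Step 2: delayed variables.* Let $G$ be the supremum of $\sigma|g_i(t)|/B(t)$ over all $i$ and $t\le t_*$ with $\dot\nu_i(t)>0$, or zero if there are none. It is finite because the solution is bounded on $[0,t_*]$.

At such a time $t$, Proposition 1(b) shows that $B\le\mathrm e^{4\kappa}B(t)\le2B(t)$ on $[t-d_j(t),t]$, and that $\nu_j$ increases by at most $2$ on this interval. Thus
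$$\sigma|\Delta_i(t)|\le\alpha\int_{t-d_j(t)}^t\sigma|g_j|\,\dot\nu_j\,dr\le4\alpha GB(t)=\frac{GB(t)}{12}.$$
Now (10) gives $G\le2+8+G/12$, so $G\le12$. Using also $\dot\nu_i\le\sigma/4$,

$$\sigma|g_i|\le12B\ \text{ and }\ \sigma|\Delta_i|\le B\ \text{ whenever }\dot\nu_i>0,\qquad|\dot y_i|\le\tfrac B{16}. \tag{14}$$

*Step 3: no ratio can reach $1$.* Note that $-\dot B/B=\kappa\dot\vartheta\le\sigma/2$. Each ratio in (12) has a nonpositive derivative wherever it exceeds $1/2$, for the following reasons.

- If $V_i\ge\lambda B^2/2000$, then (7) holds by (13) and (14). Proposition 2 gives $\dot V_i\le-\sigma V_i\le-2\kappa\dot\vartheta V_i$.
- One has $\dot p_i=-\sigma p_i+(\sigma\xi_i+s_i-\dot y_i)$, and the term in parentheses has norm at most $B/4$. If $\sigma|p_i|\ge B/2$, then $\frac d{dt}|p_i|\le-\frac\sigma2|p_i|\le-\kappa\dot\vartheta|p_i|$.
- By (10), (13) and (14), $\sigma\frac d{dt}|D|\le-\alpha\dot\vartheta(\sigma|D|-3B)$. If $\sigma|D|\ge4B$, then $\frac d{dt}|D|\le-\frac\alpha4\dot\vartheta|D|=-\kappa\dot\vartheta|D|$.

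By L.1, all ratios are below $1$ at $t_*$, a contradiction.

*Step 4: conclusion.* The ratios stay below $1$ on $[0,t_1]$, so (13) and (14) hold there and $\|x(t_1)\|\le8B(t_1)$. Letting $B_0$ decrease to its lower bound proves (11).

On bounded time intervals, (11) bounds $q_i,\dot q_i,z_i,y_i$ and keeps $|\xi_i|$ away from $\delta$. The solution is therefore global. The last assertion follows from Proposition 1(c) and $\mathrm e^{\kappa}<1.01$. ∎

**Corollary 1.** *In the setting of Theorem 1, let $\|u(t)\|\le\bar\tau$ for all $t$, and put $\gamma=24/(\eta\sigma\omega)$.*

*(a) For all delays and all $t\ge0$,*
$$|q_m-q_s|\le\max\Big\{\frac{3000\,\|x(0)\|}{\sigma\sqrt\lambda},\ \gamma\bar\tau\Big\}.$$

*(b) If communication is persistent, the set $\{|q_m-q_s|\le\gamma\bar\tau\}$ is globally attractive, and $u\to0$ implies $x\to0$. For bounded delays, the set is exponentially attractive.*

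*(c) With $X=\sup_t\|x(t)\|$, the control torques satisfy*

$$|\tau_i(t)|\le\max\{|\tau_i(0)|,\ 3\omega X(1+2X/\sigma)\}. \tag{15}$$

*Proof.* Parts (a) and (b) follow from (9), (11) and Proposition 1(c). For (c), $|\tau_i|$ is an increasing function of $|\xi_i|$, and $\theta_i$ points along $\xi_i$. Thus (4) gives $\frac d{dt}|\xi_i|\le|s_i|-|\tau_i|/\Omega_i$. By (9), $\Omega_i|s_i|\le3\omega X(1+2X/\sigma)$, and L.1 completes the proof. ∎

Increasing $\omega$, with $\delta$ chosen by (3), makes $\gamma$ as small as desired for all delays at once.

### C. Passive Teleoperation With Unknown Delays

Define $U(e)=\frac12|e|^2+\frac13|e|^3$ and $h(e)=\nabla U(e)=(1+|e|)e$. The energy of the teleoperator is

$$H=\sum_{i=m,s}\Big[\tfrac12\dot q_i^{\mathsf T}M_i\dot q_i+\omega^2\Psi(\xi_i)+\sigma\omega U(e_i)\Big]+\sigma\omega U(D).$$

By (2), $\omega^2\nabla\Psi(\xi_i)=\Omega_i\dot z_i+\sigma\omega h(e_i)$. Together with P.2 and the oddness of $h$, this gives

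$$\dot H=\sum_{i=m,s}\Big[\dot q_i^{\mathsf T}u_i-\Omega_i|\dot z_i|^2-\alpha\sigma\omega\,\dot\nu_i\Pi_i\Big],\qquad\Pi_i=\big(h(e_i)-h(D_i)\big)^{\mathsf T}g_i. \tag{16}$$

The delays can make $\Pi_i$ negative. The next proof shows that earlier dissipation always covers the energy generated in this way.

**Theorem 2.** *Under the assumptions of Theorem 1, for all delays and all $t\ge0$,*

$$H(t)\le H(0)+\int_0^t\big(\dot q_m^{\mathsf T}u_m+\dot q_s^{\mathsf T}u_s\big)\,dr. \tag{17}$$

*Since $H\ge0$, the teleoperator is passive.*

*Proof.* For all $a,b\in\mathbb R^n$,
$$(|a|a-|b|b)^{\mathsf T}(a-b)=\tfrac12(|a|+|b|)\big[|a-b|^2+(|a|-|b|)^2\big],$$
$$|h(a)-h(b)|\le(1+|a|+|b|)\,|a-b|.$$
Apply the identity with $a=e_i$ and $b=D_i+\Delta_i$. Then $a-b=g_i$, and
$$|a|+|b|\ge\max\{|g_i|,|b|\}\ge\tfrac12(|g_i|+|D|-|\Delta_i|).$$
Apply the inequality to $D_i+\Delta_i$ and $D_i$. With $W=1+|D|$, the two estimates give

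$$\begin{aligned}
\Pi_i&\ge\tfrac14(W+|g_i|-|\Delta_i|)|g_i|^2-(2W+|\Delta_i|)|\Delta_i||g_i|\\
&\ge\tfrac18\big(W|g_i|^2+|g_i|^3\big)-8\big(W|\Delta_i|^2+|\Delta_i|^3\big).
\end{aligned}\tag{18}$$

The second line uses $2|\Delta||g|\le\frac18|g|^2+8|\Delta|^2$ and $\frac14|\Delta||g|^2+|\Delta|^2|g|\le\frac18|g|^3+8|\Delta|^3$. The latter is checked separately for $|g|\ge4|\Delta|$ and $|g|<4|\Delta|$.

Define
$$P=\sum_i\dot\nu_i\big(W|g_i|^2+|g_i|^3\big),\qquad I(t)=\{r\in[0,t]:\vartheta(t)-\vartheta(r)\le4\},$$
$$\Lambda(t)=\int_{I(t)}\big(|\dot y_m|+|\dot y_s|\big)\,dr=\alpha\int_{I(t)}\sum_i\dot\nu_i|g_i|\,dr .$$
The set $I(t)$ is an interval ending at $t$, so $W(t)\le\min_{I(t)}W+\Lambda(t)$. By Proposition 1(b), $|\Delta_i(t)|\le\Lambda(t)$ whenever $\dot\nu_i(t)>0$. Since $\int_{I(t)}\dot\vartheta\,dr\le4$, Hölder's inequality gives
$$\Lambda^2\le4\alpha^2\int_{I(t)}\sum_i\dot\nu_i|g_i|^2dr,\qquad\Lambda^3\le16\alpha^3\int_{I(t)}\sum_i\dot\nu_i|g_i|^3dr .$$
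Because $32\alpha^3\le4\alpha^2$, it follows that

$$W\Lambda^2+\Lambda^3\le\Big(\min_{I(t)}W\Big)\Lambda^2+2\Lambda^3\le4\alpha^2\int_{I(t)}P\,dr. \tag{19}$$

For fixed $r$, the integral of $\dot\vartheta$ over $\{t':r\in I(t')\}$ is at most $4$. Hence (18), (19) and Tonelli's theorem yield

$$\begin{aligned}
\int_0^t\sum_i\dot\nu_i\Pi_i\,dr&\ge\frac18\int_0^tP\,dr-32\alpha^2\int_0^t\dot\vartheta(t')\int_{I(t')}P\,dr\,dt'\\
&\ge\Big(\frac18-128\alpha^2\Big)\int_0^tP\,dr .
\end{aligned}$$

The right side is nonnegative because $128\alpha^2=1/18$. Integrating (16) proves (17). ∎

**Corollary 2.** *Suppose in addition that the operator and environment are passive, so that the integral in (17) never exceeds a constant $E_0$. Then, for all delays and without a uniform bound on $u$, the state $x$ is bounded and*
$$|q_m-q_s|\le2\delta+\sqrt{\frac{6\,(H(0)+E_0)}{\sigma\omega}} .$$

*Proof.* By (17), $H\le H(0)+E_0$, which bounds $x$. The error bound follows from $q_m-q_s=\xi_m+e_m+D-e_s-\xi_s$ and $|e_m|^2+|e_s|^2+|D|^2\le2H/(\sigma\omega)$. ∎

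### D. Force Reflection and Free Motion

**Theorem 3.** *Let the assumptions of Theorem 1 hold, and let $u_m$ and $u_s$ be constant.*

*(a) If $u_m=-u_s$, then at every master position there is an equilibrium of the robots and proxies, and it is the same for all delays. Under persistent communication, an equilibrium exists only if $u_m=-u_s$.*

*(b) There is a constant $\omega_*$, depending only on $\lambda,c,\sigma$, with the following property. Let $x(0)=0$, $u_s=0$, $u_m\ne0$, $d_m,d_s\le\bar d$ and $\omega\ge\omega_*(1+|u_m|)$. Then, with $\hat u=u_m/|u_m|$,*

$$\liminf_{t\to\infty}\frac{\hat u^{\mathsf T}q_m(t)}{t}\ge\frac{|u_m|}{384\,\sigma\omega\,(\bar d+8/\sigma)}=\frac{\eta}{9216}\cdot\frac{\gamma|u_m|}{\bar d+8/\sigma}. \tag{20}$$

*Proof.* (a) The maps $h$ and $\nabla\Psi$ are bijections onto $\mathbb R^n$. If $u_m=-u_s$, choose
$$D=h^{-1}\big(u_m/(\sigma\omega)\big),\qquad e_i=D_i,\qquad\xi_i=(\nabla\Psi)^{-1}(u_i/\omega^2),\qquad\dot q_i=0 .$$
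Then $\ddot q_i=\dot z_i=0$, and $g_i=0$ whenever $\dot\nu_i>0$. This is an equilibrium.

Conversely, $\ddot q_i=\dot q_i=\dot z_i=0$ implies $u_i=\sigma\omega h(e_i)$. Under persistent communication both clocks advance, by Proposition 1(a) and (c). Hence constant $y_m,y_s$ force $e_i=D_i$. Since $h$ is odd, $u_m=-u_s$.

(b) Put $f=|u_m|/(\sigma\omega)$ and take $\omega_*\ge1/\sigma$, so that $f\le1$. Let $K$ denote constants that depend only on $\lambda,c,\sigma$. By (9), (11) and (15), the quantities $|\dot q_i|$, $|e_i|$ and $|\theta_i|$ are at most $Kf$.

The variable $\chi_i=e_i+M_i\dot q_i/\omega$ starts at zero and satisfies

$$\dot\chi_i=-\sigma\chi_i+\frac{u_i}\omega-\dot y_i+\psi_i,\qquad\psi_i=\frac{(\sigma M_i+C_i^{\mathsf T})\dot q_i}{\omega}-|e_i|\theta_i. \tag{21}$$

Both $|\psi_i|$ and $|\chi_i-e_i|$ are at most $Kf(1+|u_m|)/\omega\le Kf/\omega_*$. Fix $\omega_*$ so large that
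$$\sup_t|\psi_i|/\sigma+\sup_t|\chi_i-e_i|\le f/64 .$$

Let $\bar e=\sup_{i,t}|e_i|$. Let $\bar g$ be the supremum of $|g_i(t)|$ over all $i,t$ with $\dot\nu_i(t)>0$. It is finite, because (14) at $t=t_1$ gives $\sigma\bar g\le12|u_m|/(\eta\omega)$.

At those times, $|\Delta_i|\le2\alpha\bar g$ by Proposition 1(b). Then (10), $D(0)=0$ and L.1 give $|D|\le\bar e+2\alpha\bar g$, and hence $\bar g\le2\bar e+4\alpha\bar g$. It follows that
$$\bar g\le\tfrac52\bar e,\qquad|\dot y_i|\le\alpha\sigma\bar g/4\le\sigma\bar e/64 .$$
Variation of constants in (21) now yields
$$\Big|e_i(t)-(1-\mathrm e^{-\sigma t})\frac{u_i}{\sigma\omega}\Big|\le\frac{\bar e+f}{64}.$$
Thus $\bar e\le65f/63$ and $\bar g\le3f$. Moreover, $|e_i-u_i/(\sigma\omega)|\le f/16$ for all large $t$.

Finally, let $Z=y_m+y_s+\alpha(\nu_m-\nu_s)D$. By (2) and (10),
$$\dot Z=\alpha\sum_i\dot\nu_i(e_i-\Delta_i)+\alpha(\nu_m-\nu_s)\dot D .$$
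Since $|\nu_m-\nu_s|\le1$ and $|\dot D|\le\alpha\bar g\dot\vartheta$, for large $t$
$$\hat u^{\mathsf T}\dot Z\ge\alpha\Big[f\dot\nu_m-\Big(\frac f{16}+3\alpha\bar g\Big)\dot\vartheta\Big]\ge\alpha f\Big(\dot\nu_m-\frac{\dot\vartheta}4\Big).$$
Here $\nu_m\ge(\vartheta-1)/2$, and $Z-2q_m$ is bounded. Integration gives $\hat u^{\mathsf T}q_m\ge\alpha f\vartheta/8-\mathrm{const}$. Proposition 1(c) then proves (20). ∎

Both the rate in Theorem 1 and the speed in (20) decrease with the delay. To compare them with other designs, call a teleoperation scheme *admissible* if it has two properties:

- For fixed initial states and external torques, each side's position and outgoing message at time $t$ are determined by the signal it has received on $[0,t]$.
- An unforced robot that starts at rest stays at rest until it receives a message.

Admissible schemes may use exact models, velocity and force sensors, synchronized clocks and arbitrary messages. The controller (2), started with $z_i=y_i=q_i$, is admissible.

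**Theorem 4.** *Consider an admissible scheme with both robots initially at rest, and let $d>0$.*

*(a) Fix $u_m$, and let $u_s=0$ and $q_m(0)=q_s(0)$. Suppose that $|q_m-q_s|\le\varepsilon$ at all times for every pair of bounded delays. Then, for $d_m=d_s\equiv d$,*
$$|q_m(t)-q_m(0)|\le\varepsilon\,(t/d+2).$$

*(b) Let $u=0$, $q_m(0)\ne q_s(0)$ and $d_m=d_s\equiv d$. If $|q_m(t)-q_s(t)|\le L\mathrm e^{-\beta t}|q_m(0)-q_s(0)|$ for all $t\geq 0$, then $\beta\le(\ln L)/d$.*

*Proof.* (a) Call the run with constant delays $d$ nominal, and fix $t_1>0$. For integers $k,l\ge0$ with $|k-l|\le1$, define run $(k,l)$ as follows. At time $t\le t_1$, the master receives the message sent at $\min(t,kd)-d$, and the slave receives the message sent at $\min(t,ld)-d$. After $t_1$ the delays are held constant, so they are bounded.

Within $[0,t_1]$, the master behaves nominally up to time $kd$ and the slave up to time $ld$. This follows by induction over intervals of length $d$. Indeed, every received message is at least $d$ old. The master uses only messages sent by time $(k-1)d\le ld$, and the slave uses only messages sent by time $(l-1)d\le kd$.

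All messages received on $[0,t_1]$ are therefore nominal messages. Hence $q_m(t_1)$ has a value $Q_m^k$ that does not depend on $l$, and $q_s(t_1)$ has a value $Q_s^l$ that does not depend on $k$. By hypothesis, $|Q_m^k-Q_s^l|\le\varepsilon$ whenever $|k-l|\le1$.

For $l=0$ the slave receives nothing, so $Q_s^0=q_m(0)$. Let $N\le t_1/d+2$ be the least odd integer with $Nd\ge t_1$. Then $Q_m^N$ is the nominal value of $q_m(t_1)$. The chain $Q_s^0,Q_m^1,Q_s^2,\dots,Q_m^N$ has $N$ steps, each of length at most $\varepsilon$.

(b) No message arrives before time $d$, so neither robot moves on $[0,d]$. Thus $1\le L\mathrm e^{-\beta d}$. ∎

### E. Discussion

Theorems 1 and 2 cover complementary descriptions of the operator and environment. Bounded forces, active or not, give the precision in Corollary 1. Passive terminations give the bound in Corollary 2. Neither bound depends on the channel, which affects only the guaranteed pace of convergence and motion.

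By Theorem 4(a), an admissible scheme with delay-independent position gain $\gamma$ cannot exceed the average speed $\gamma|u_m|/d$ under constant delays $d$. For $d\ge8/\sigma$, and under the gain condition of Theorem 3(b), the controller (2) attains this limit up to a factor that depends only on $\lambda$. For the same delays, its decay rate is within such a factor of the limit that Theorem 4(b) sets for its overshoot. The constant factors are not claimed to be sharp.

Uncompensated gravity torques are bounded for revolute arms and can be included in $u_i$. The estimate (11) then holds for the augmented input. The resulting ultimate position error can be made arbitrarily small, but need not vanish.

The conditions (3) were chosen to keep the proofs short and are very conservative. In particular, they require a barrier width $\delta$ below the resolution of ordinary encoders. They establish what exact continuous position feedback can achieve and are not a practical tuning rule.

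## IV. Conclusions

For rigid, gravity-compensated robots with known inertia and Coriolis bounds and unlimited actuation, one position-feedback controller makes bilateral teleoperation passive and gives it an arbitrarily small linear input gain, uniformly over all measurable delays. The teleoperator is exponentially ISS whenever the delays are bounded, and the bound need not be known. The design retains static force reflection. Its decay rate and, for sufficiently large gain, its free-motion speed have the best order in the delay that admissible schemes with delay-independent bounds can achieve.

Measurement noise, sampling of the local loop and actuator saturation are not covered. Treating them, and widening the barrier enough for experiments, are natural next steps.
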